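# Spurious Unit Roots in $\ell_1$-Penalized Likelihood Smoothing of Weakly Dependent Volatility Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $\ell_1$-penalized likelihood smoother of Neto, Sardy and Tseng estimates a volatility path together with its persistence $\phi$. We ask what the fitted persistence measures. Let the returns be stationary and geometrically mixing, with more than six moments and two mild regularity conditions. Let the penalty satisfy $\lambda\to\infty$ and $\lambda^4=o(T)$, as the universal rule does. We prove that the global minimizer satisfies $|\hat\phi|=1+o_P(\lambda^{-2})$, whatever the true persistence. Its sign only records whether the spectral density of the squared returns is larger at frequency $0$ or at frequency $\pi$, when the two values differ. The proof finds the limit of the whole profile criterion, which is the energy of a Brownian taut string with mean reversion. We calculate this energy exactly and show that any mean reversion brings it strictly below the known value $\pi^2/24$.

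*Keywords*: $\ell_1$ penalty, stochastic volatility model, persistence, unit root, taut string, Brownian bridge.

*JEL classification*: C13, C14, C22.

# 1 Introduction

Let $y_1,\ldots,y_T$ be the returns of a financial asset. To forecast its risk one needs to know how fast a shock to volatility dies out. In the stochastic volatility model

$$y_t=e^{h_t}\epsilon_t,\tag{1}$$
$$h_t=\omega+\phi h_{t-1}+\eta_t,\tag{2}$$

this speed is set by the persistence $\phi$. For Gaussian $\epsilon_t$ and Laplace $\eta_t$, Neto, Sardy and Tseng (2009) estimate the path and the parameters by their joint posterior mode, which minimizes

$$C_T(\phi,\omega,\mathbf h)=\sum_{t=1}^T\Big(h_t+\tfrac12y_t^2e^{-2h_t}\Big)+\lambda\sum_{t=2}^T|h_t-\phi h_{t-1}-\omega|.\tag{3}$$

Their universal rule gives $\lambda\sim\log T$. They report $\hat\phi=1.0003$ for the Dow Jones and $\hat\phi=1.0001$ for the Nasdaq, and discuss whether these values reflect nonstationarity or the crashes of 2008. What would the estimator return if volatility had short memory, or no memory at all?

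Spurious persistence is familiar in GARCH models, where it is usually traced to neglected structural change (Lamoureux and Lastrapes 1990, Mikosch and Stărică 2004). It is also classical that maximizing over many latent variables can make a parameter estimate inconsistent (Neyman and Scott 1948). Neither fact says where $\hat\phi$ goes. We show that its modulus tends to one under the stationarity, mixing and moment conditions of Section 2.1. The same happens when the data come from the stationary model (1)–(2) with the very $\lambda$ used in (3).

The reason is that a unit root absorbs the most noise for a given penalty. This cannot be seen path by path: a sawtooth that jumps up and decays geometrically costs about half as much at its own decay rate as it does at $\phi=1$. The comparison holds on average, and we obtain it from an exact calculation.

At $\phi=1$ and $\omega=0$ the penalty is total variation, and the fit is described by a taut string (Mammen and van de Geer 1997, Davies and Kovac 2001). Lifshits and Setterqvist (2015) proved that the string in a tube of half-width one around Brownian motion has a constant energy per unit time. Schertzer (2018) found its renewal structure, and Lifshits and Podchishchailov (2024) identified the constant as $\pi^2/24$. Ghoshal, Goswami and Chatterjee (2026) obtained the pointwise limit law of total variation denoising for penalties of order $\sqrt T$. All these results concern $\phi=1$. We find the energy for every rate of mean reversion, so that the known constant becomes the strict maximum of an explicit curve.

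Section 2.1 gives the assumptions. Section 2.2 introduces the limit problem and its energy, and Section 2.3 locates the maximum. Section 2.4 draws the consequences for $\hat\phi$. Section 3 treats particular models, and Section 4 concludes. The remaining proofs are in the appendices.

# 2 Estimating the persistence

## 2.1 The profile criterion

Let $(y_t)$ be strictly stationary, and put $x_t=y_t^2/\mathbb Ey_0^2$ and

$$f_\pm=\sum_{k\in\mathbb Z}(\pm1)^k\operatorname{Cov}(x_0,x_k).\tag{4}$$

Up to a factor $2\pi$, these are the values of the spectral density of $(x_t)$ at $0$ and $\pi$. We assume the following.

- **(A1)** The strong mixing coefficients $\alpha(k)$ of $(y_t)$ decay geometrically.
- **(A2)** $\mathbb E|y_0|^p<\infty$ for some $p>6$, and $\mathbb E(\log|y_0|)^2<\infty$.
- **(A3)** $f_+>0$ and $f_->0$.
- **(A4)** $\lambda=\lambda_T\to\infty$ and $\lambda^4/T\to0$.

The data need not follow (1)–(2).

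Let $\Delta_T(\phi)$ be twice the decrease in (3) obtained by optimizing over $(\omega,\mathbf h)$, starting from the constant path $h_t=\frac12\log\mathbb Ey_0^2$ with zero penalty. With $u_t=2h_t-\log\mathbb Ey_0^2$ and the intercept relabelled, $\Delta_T(\phi)=\sup_\omega\Delta_T(\phi,\omega)$, where

$$\Delta_T(\phi,\omega)=\sup_{\mathbf u}\Big\{\sum_{t=1}^T\ell_t(u_t)-\lambda\sum_{t=2}^T|u_t-\phi u_{t-1}-\omega|\Big\},\qquad \ell_t(u)=x_t(1-e^{-u})-u.\tag{5}$$

We write $\hat\phi$ for any estimator with $\Delta_T(\hat\phi)\ge\sup_{\phi\in\mathbb R}\Delta_T(\phi)-o_P(T/\lambda^2)$. This includes every global minimizer of (3). Neto et al. write the intercept as $\mu(1-\phi)$, which forces $\omega=0$ at $\phi=1$. Our lower bounds use only $\omega=0$ in (5), so the results cover their parametrization too.

## 2.2 A taut string with mean reversion

Let $W$ be a standard Brownian motion and $L$ a positive integer. Define

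$$\Gamma_L(c,b)=\sup_v\Big\{\int_0^Lv\,dW-\frac12\int_0^Lv^2dt-\|dv+(cv-b)\,dt\|\Big\}.\tag{6}$$

The supremum is over functions of bounded variation. The first integral is defined by parts, and $\|\cdot\|$ is the total variation of a measure on $(0,L)$. The parameter $c$ is a rate of mean reversion and $b$ is an intercept.

**Theorem 1.** *The limit*

$$\mathcal E(c)=\lim_{L\to\infty}\frac2L\,\mathbb E\Gamma_L(c,0)\tag{7}$$

*exists and is an even, continuous function of $c$.*

*(i) For $c>0$, let $a=\sqrt{2c}$ and $q_n=\int_0^\infty z^ne^{-az-z^2/2}dz\big/\int_0^\infty z^ne^{az-z^2/2}dz$. Then*

$$\mathcal E(c)=4c\sum_{n=0}^\infty\frac{(-1)^nq_n}{1-(-1)^nq_n}.\tag{8}$$

*(ii) For $c>0$, let $\gamma=c/2$ and $\Lambda(r)=r+\gamma^2/r$. Let $\beta_d$ be a standard Brownian bridge in $\mathbb R^d$, and put*

$$Y_d=\max_{0\le\tau\le1}\Big\{\tfrac12|\beta_d(\tau)|^2+\sqrt{\tfrac14|\beta_d(\tau)|^4+\gamma^2(2\tau-1)^2}\Big\}.$$

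*Then*

$$\mathcal E(c)=\tfrac12\big\{\mathbb E\Lambda(Y_3)-\mathbb E\Lambda(Y_1)\big\}.\tag{9}$$

*(iii) We have $\mathcal E(c)\to0$ as $|c|\to\infty$, and*

$$\mathcal E(c)<\mathcal E(0)=\pi^2/24\quad\text{for every }c\ne0.\tag{10}$$

Existence, evenness and continuity are proved in Appendix A, and (i) and (ii) in Appendix B. For comparison, $\mathcal E(0)\approx0.411$, while (8) gives $\mathcal E(1)\approx0.305$.

## 2.3 Location of the maximum

We deduce (iii) from (ii). Let $M_d=\max|\beta_d|^2$. We use an identity of Chung (1976): $M_3$ is distributed as the sum of two independent copies of $M_1$. Also $\mathbb EM_1=\pi^2/12$. Both facts can be found in Biane, Pitman and Yor (2001, Section 4).

Clearly $\max(M_d,\gamma)\le Y_d\le M_d/2+\sqrt{M_d^2/4+\gamma^2}$. Since $\Lambda$ increases on $[\gamma,\infty)$,

$$\max(M_d,c)\le\Lambda(\max(M_d,\gamma))\le\Lambda(Y_d)\le\sqrt{M_d^2+c^2}.\tag{11}$$

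Letting $c\downarrow0$ gives $\mathcal E(0)=\frac12(\mathbb EM_3-\mathbb EM_1)=\frac12\mathbb EM_1=\pi^2/24$, in agreement with Lifshits and Podchishchailov (2024). Moreover $0\le2\mathcal E(c)\le\mathbb E\sqrt{M_3^2+c^2}-c$, which tends to zero as $c\to\infty$.

By Chung's identity and the convexity of $m\mapsto\sqrt{m^2+c^2}$, we have $\mathbb E\sqrt{M_3^2+c^2}\le\mathbb E\sqrt{4M_1^2+c^2}$. Hence (9) and (11) give

$$2\mathcal E(c)\le\mathbb E\Big[2\sqrt{M_1^2+\gamma^2}-\Lambda(\max(M_1,\gamma))\Big].$$

Squaring shows that $2\sqrt{m^2+\gamma^2}<2m+\gamma^2/m$ for $m\ge\gamma$, and that $2\sqrt{m^2+\gamma^2}<m+2\gamma$ for $0<m<\gamma$. The bracket is therefore almost surely smaller than $M_1$. This proves (10).

## 2.4 Limit of the estimator

**Theorem 2.** *Assume (A1)–(A4). Write $f_\phi=f_+$ for $\phi\ge0$ and $f_\phi=f_-$ for $\phi<0$. Then*

$$\sup_{\phi\in\mathbb R}\left|\frac{\lambda^2}{T}\Delta_T(\phi)-\frac{f_\phi^2}{2}\,\mathcal E\!\left(\frac{\lambda^2(1-|\phi|)}{f_\phi}\right)\right|\xrightarrow{P}0.\tag{12}$$

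The proof is in Appendices C and D. Thus the profile criterion consists of two peaks of width $\lambda^{-2}$, centred at $\pm1$, with heights $\pi^2f_\pm^2T/(48\lambda^2)$.

**Corollary 3.** *Under (A1)–(A4), $\lambda^2(1-|\hat\phi|)\to0$ in probability. If $f_+\ne f_-$, then*

$$\hat\phi=\operatorname{sign}\Big(\sum_{k=1,3,5,\ldots}\operatorname{Cov}(y_0^2,y_k^2)\Big)+o_P(\lambda^{-2}).$$

*If the optimization is restricted to $\phi\ge0$, then $\hat\phi=1+o_P(\lambda^{-2})$ whatever the values of $f_\pm$.*

Indeed, put $\hat c=\lambda^2(1-|\hat\phi|)/f_{\hat\phi}$. By (10) and (12), $f_{\hat\phi}^2\,\mathcal E(\hat c)$ tends in probability to $\max(f_+,f_-)^2\mathcal E(0)$. So $f_{\hat\phi}\to\max(f_+,f_-)$ and $\mathcal E(\hat c)\to\mathcal E(0)$. Continuity and Theorem 1(iii) force $\hat c\to0$. Finally, $f_+-f_-=4\sum_{k=1,3,\ldots}\operatorname{Cov}(x_0,x_k)$. The restricted case follows in the same way.

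# 3 Applications

## 3.1 Stationary stochastic volatility

Let the data follow the stationary version of (1)–(2), with persistence $\phi_0\in(-1,1)$ and independent i.i.d. sequences $(\epsilon_t)$ and $(\eta_t)$. Let $\epsilon_t$ be standard Gaussian. Let $\eta_t$ be nondegenerate Gaussian, or Laplace with rate $\lambda_0>6$.

Then (A1) holds (Mokkadem 1988). So does (A2), because in the Laplace case $\mathbb Ee^{ph_0}$ is a multiple of $\prod_{j\ge0}(1-p^2\phi_0^{2j}/\lambda_0^2)^{-1}$ for $0<p<\lambda_0$. The noise $\epsilon_t^2$ contributes at least $2$ to $f_\pm$, which gives (A3).

For $k\ge1$, $\operatorname{Cov}(y_0^2,y_k^2)$ is a positive multiple of $\operatorname{Cov}(e^{2h_0},e^{2\phi_0^kh_0})$, so it has the sign of $\phi_0^k$. Therefore

$$\hat\phi=\operatorname{sign}(\phi_0)+o_P(\lambda^{-2})\qquad(\phi_0\ne0).$$

Persistences of $0.01$ and $0.99$ lead to the same limit. For $\phi_0=0$, and for i.i.d. Gaussian returns, we still have $|\hat\phi|=1+o_P(\lambda^{-2})$.

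## 3.2 Data drawn from the prior

The phenomenon is not caused by a mismatch between $\lambda$ and $\lambda_0$. Fix $\phi_0\in(-1,1)$ and take $\lambda_0=\lambda_T$, so that the law of the data depends on $T$. Appendices C and D use this law only through stationarity, the bounds in (A1)–(A2), and the invariance principle (23). Here the bounds are uniform for large $T$.

The variables $e_t=x_t-\epsilon_t^2$ are centred and tend to zero in $L^4$. Under geometric mixing, Rio (2017, Theorem 3.1) gives

$$\mathbb E\max_{j\le n}\Big|\sum_{t\le j}(\pm1)^te_t\Big|^2\le Cn\|e_0\|_4^2=o(n).$$

So (23) follows from Donsker's theorem for $(\epsilon_t^2)$. Hence (12) holds with $f_\pm=2$, and again $|\hat\phi|=1+o_P(\lambda^{-2})$.

## 3.3 Heavy tails and index returns

The exponent six in Theorem 2 cannot be lowered. Take $\lambda\sim\log T$ and i.i.d. returns with $\mathbb P(|y_0|>z)\sim z^{-p}$, where $4<p<6$. At $\phi=\omega=0$, choose $u_t=\log2$ when $x_t>4\lambda$ and $u_t=0$ otherwise. For large $\lambda$, each exceedance contributes at least $\lambda$ to (5). So $\lambda^2\Delta_T(0)/T$ is at least of order $\lambda^{3-p/2}$ and diverges.

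Daily index returns may well violate (A1) or (A2). In addition, the alternating algorithm of Neto et al. need not reach a global minimum. We therefore make no claim about the true persistence of their two indices. Our results show that a value of $\hat\phi$ close to one does not, by itself, indicate that volatility is persistent.

# 4 Conclusion

Under (A1)–(A4), the leading term of the $\ell_1$-penalized profile criterion depends on the data generating process only through $f_+$ and $f_-$, and its maximizer tends to a unit root. In this setting, a persistence parameter intended for forecasting should be estimated by other means. Two questions remain open: the sign of $\hat\phi$ when $f_+=f_-$, and the behaviour of $\hat\phi$ when the sixth moment is infinite.

# APPENDIX

Throughout, $C$ denotes a constant that may change from line to line. It is uniform when $c$ and $b$ range over compact sets.

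## A The limit problem

**Duality.** Put $B(t)=\int_0^te^{-cr}dW(r)$ and $\tau(t)=\int_0^te^{-2cr}dr$. Let $g$ be the taut string in the tube $|g(\tau(t))-B(t)|\le e^{-ct}$, $0\le t\le L$, pinned to $B$ at both ends. That is, $g$ minimizes $\int g'^2d\tau$ under these constraints.

The string is convex on any interval where it avoids the lower boundary, and concave on any interval where it avoids the upper one. Otherwise, replacing a short arc by its chord would lower the energy. By compactness $g'$ has bounded variation. It increases only on the upper boundary and decreases only on the lower one.

Set $H(t)=e^{-ct}g'(\tau(t))$ and $w(t)=e^{ct}\{g(\tau(t))-B(t)\}$. Then $|w|\le1$, $w(0)=w(L)=0$ and $dw=(cw+H)dt-dW$. Integration by parts gives

$$\int v\,dW=\int vH\,dt+\int w\,(dv+cv\,dt).$$

The last integral is at most $\|dv+cv\,dt\|$. Equality holds for $v=H$, because $dH+cH\,dt=e^{-ct}dg'$. So $H$ attains the supremum in (6) when $b=0$, and $\Gamma_L(c,0)=\frac12\int_0^LH^2dt$.

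**A moment bound.** Cut $[j,j+1]$ into $n_j$ equal pieces, where $n_j$ is the least integer such that $e^{cj}B$ oscillates by less than $e^{-|c|}$ on each piece. Gaussian tail bounds give $\mathbb P(n_j>n)\le Cne^{-n/C}$. Interpolating $B$ at the cut points, linearly in $\tau$, gives a polygon $g_0$ strictly inside the tube. Its slope on $[j,j+1]$ is at most $Cn_je^{cj}$ in absolute value.

The string is convex on each component of $\{g>g_0\}$ and concave on each component of $\{g<g_0\}$. At a time $t$ in such a component, draw a chord of $g$ to each side, stopping at the end of the component or at $t\pm1$, whichever comes first. The slope of $g$ at $t$ lies between the slopes of these chords.

On $\{g>g_0\}$, the right chord has slope at most that of the corresponding chord of $g_0$ plus $Ce^{ct}$. The left chord has slope at least that of the corresponding chord of $g_0$ minus $Ce^{ct}$. The case $g<g_0$ is symmetric, and $g'=g_0'$ almost everywhere on $\{g=g_0\}$. Thus $|H|\le C(n_{j-1}+n_j+n_{j+1})$ on $(j,j+1)$. For both one-sided limits of $H$, it follows that

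$$\sup_{L}\ \sup_{0\le t\le L}\mathbb EH(t)^4\le C.\tag{13}$$

**Existence of the limit.** Define $\Gamma_L^\circ(c)$ as $\Gamma_L(c,0)$ with the extra penalty $2|v(0+)|+2|v(L-)|$. Restricting functions shows that $\mathbb E\Gamma_L(c,0)$ is subadditive in $L$. Concatenating them shows that $\mathbb E\Gamma^\circ_L(c)$ is superadditive. Taking $v=H$ and using (13), the two differ by at most $C$. So (7) exists, and

$$\frac{\mathcal E(c)}2-\frac CL\le\frac{\mathbb E\Gamma_L^\circ(c)}L\le\frac{\mathcal E(c)}2\le\frac{\mathbb E\Gamma_L(c,0)}L\le\frac{\mathcal E(c)}2+\frac CL.\tag{14}$$

Time reversal shows that $\mathcal E$ is even. It is continuous by (13), since $\Gamma_L(c',0)\ge\Gamma_L(c,0)-|c-c'|\int|H|$.

**The law of the slope.** Let $c>0$, extend $W$ to the whole line, and fix $t_0$ and $u$. Consider the straight line, in the time scale $\tau$, with slope $e^{ct_0}u$ and relative height $x\in[-1,1]$ in the tube at $t_0$. Its relative heights at the times $t_0\pm t$ solve

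$$dX^\pm=\pm(cX^\pm+ue^{\mp ct})\,dt+dW^\pm,\qquad X^\pm_0=x,$$

where $W^+$ and $W^-$ are independent Brownian motions.

Let $Q(x,u)$ and $P(x,u)$ be the probabilities that $X^+$ and $X^-$, respectively, leave $(-1,1)$ at $+1$. These events are monotone in $x$. They therefore define independent thresholds $F^+$ and $F^-$, with continuous distribution functions $Q(\cdot,u)$ and $P(\cdot,u)$.

On each interval $[j,j+1]$, independently and with a fixed positive probability, no straight line fits inside the tube. Hence all these exits occur within $[0,L]$, with probability tending to one as $\min(t_0,L-t_0)\to\infty$.

On this event, suppose $F^-<F^+$. Choose $x\ne w(t_0)$ between the thresholds. The corresponding line $l$ exits through the top on the left and through the bottom on the right.

- If $g>l$ at $t_0$, then $g-l$ vanishes somewhere between the left exit and $t_0$. It is convex from the last such zero to $t_0$ and a little beyond.
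- If $g<l$ at $t_0$, then $g-l$ vanishes somewhere between $t_0$ and the right exit. It is concave from a little before $t_0$ to the first such zero.

In both cases $H(t_0)>u$. Symmetrically, $F^->F^+$ implies $H(t_0)<u$. Thus $\mathbb P(H(t_0)>u)$ tends to $\Pi(u)=\mathbb P(F^-<F^+)$. By (13) the second moments converge as well. Averaging over $t_0$ gives

$$\mathcal E(c)=-\int u^2\,d\Pi(u),\qquad\Pi(u)=\int_{-1}^1P(x,u)\,Q(dx,u).\tag{15}$$

## B Calculation of the energy

We combine a left and a right exit problem and remove their drifts by a change of measure. This follows the spirit of Groeneboom's (1989) treatment of Brownian motion with parabolic drift.

**Reduction to the boundary.** For $u\ne0$, parabolic regularity shows that $P$ and $Q$ are smooth up to $x=\pm1$. They equal $0$ at $x=-1$ and $1$ at $x=1$, and they solve the backward equations

$$cuQ_u=\tfrac12Q_{xx}+(cx+u)Q_x,\qquad cuP_u=-\tfrac12P_{xx}+(cx+u)P_x.\tag{16}$$

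Differentiating (15) and integrating by parts,

$$cu\,\Pi'(u)=cu\int_{-1}^1(P_uQ_x-P_xQ_u)\,dx=-\tfrac12\big[P_xQ_x\big]_{x=-1}^{x=1}.$$

Put $k(u)=(P_xQ_x)(-1,u)$. By the symmetry $(x,u)\mapsto(-x,-u)$, we have $(P_xQ_x)(1,u)=k(-u)$. We check below that $uk(u)$ is integrable, and then

$$\mathcal E(c)=-\frac1c\int_{\mathbb R}u\,k(u)\,du.\tag{17}$$

**Removing the drifts.** Let $Z(x,u)=\exp\{ux+u^2/(4c)\}$. Under $\mathbb P_x^\pm$, let $dX=\pm cX\,dt+dW$ with $X_0=x$, and let $\sigma$ be the exit time from $(-1,1)$.

By Itô's formula, $Z(X_t,ue^{-ct})$ under $\mathbb P^+_x$ is, up to normalization, the exponential martingale that adds the drift $ue^{-ct}$. Likewise $1/Z(X_t,ue^{ct})$ under $\mathbb P^-_x$ adds the drift $-ue^{ct}$. Both are bounded up to time $\sigma$. By Girsanov's theorem, $Q=V/Z$ and $P=UZ$, where

$$V(x,u)=\mathbb E_x^+[Z(1,ue^{-c\sigma});X_\sigma=1],\qquad U(x,u)=\mathbb E_x^-[Z(1,ue^{c\sigma})^{-1};X_\sigma=1].$$

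Since $U$ and $V$ vanish at $x=-1$, we have $k(u)=U_x(-1,u)V_x(-1,u)$.

As $x\downarrow-1$, the measures $(x+1)^{-1}\mathbb P_x^\pm(\sigma\in dt,X_\sigma=1)$ converge weakly to finite measures $\nu^\pm$. Indeed, their Laplace transforms at $r\ge0$ converge to $1/R(1)$, where $\frac12R''\pm cxR'=rR$, $R(-1)=0$ and $R'(-1)=1$. This limit is continuous in $r$. Hence

$$V_x(-1,u)=\int Z(1,ue^{-ct})\,\nu^+(dt),\qquad U_x(-1,u)=\int Z(1,ue^{ct})^{-1}\nu^-(dt).$$

If $R$ solves the equation with sign $+$ and $r=cn$, then $e^{cx^2}R$ solves it with sign $-$ and $r=c(n+1)$. Consequently

$$\int e^{-cnt}\nu^+(dt)=\int e^{-c(n+1)t}\nu^-(dt)=:D_n.$$

**The series.** Let $\mathcal N$ be standard normal with density $\varphi$. Put $J_n(z)=\mathbb E[(\mathcal N+z)^n;\mathcal N+z>0]$, so that $q_n=J_n(-a)/J_n(a)$. The functions $J_n(\pm z)$ solve $J''+zJ'=nJ$. Abel's formula, with the constant evaluated at $z=0$, gives

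$$J_n'(z)J_n(-z)+J_n(z)J_n'(-z)=n!\,\varphi(z).\tag{18}$$

Define

$$\mu_n=J_n(a)+(-1)^nJ_n(-a)=\mathbb E(\mathcal N+a)^n,\qquad m_n=J_n(a)-(-1)^nJ_n(-a).$$

The solution $R$ with sign $+$ and $r=cn$ is proportional to $J_n(ax)J_n(a)-J_n(-ax)J_n(-a)$. So (18) yields $D_n=a\,n!\,\varphi(a)/(\mu_nm_n)$.

Now $Z(1,u)=\sum_n\mu_nu^n/(n!\,a^n)$ and $\int u^nZ(1,u)^{-1}du=(-a)^na\mu_n/\varphi(a)$. Therefore

$$V_x(-1,u)=\varphi(a)\sum_{n\ge0}\frac{a^{1-n}u^n}{m_n},\qquad\int u^nU_x(-1,u)\,du=\frac{(-a)^na^2\,n!}{m_n}.$$

Put $r_n=\mu_n/m_n$. Applying (18) with index $n+1$, and using $J_{n+1}'=(n+1)J_n$, gives $r_n-r_{n+1}=2(-1)^nn!\,\varphi(a)/(m_nm_{n+1})$. Integrating (17) term by term,

$$\mathcal E(c)=2a^2\varphi(a)\sum_{n\ge0}\frac{(-1)^n(n+1)!}{m_nm_{n+1}}=a^2\sum_{n\ge0}(n+1)(r_n-r_{n+1})=a^2\sum_{n\ge0}(r_n-1).$$

This is (8).

To justify these steps, note that $q_n\le\mathbb Ee^{-a\chi_{n+1}}<1$, where $\chi_{n+1}$ is a chi variable with $n+1$ degrees of freedom. So $q_n$ and $r_n-1$ decay faster than any power of $n$, and all three series converge absolutely. Replacing $u^{n+1}$ by $|u|^{n+1}$ in the integrals multiplies the absolute value of the $n$th term by at most $(1+q_{n+1})/(1-q_{n+1})$, which is bounded. Thus Fubini's theorem applies and $uk(u)$ is integrable.

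**The bridge formula.** Consider $\mathcal H=-\frac12\nabla^2+\frac12c^2|x|^2$ on $\mathbb R^d$, for $d=1,3$. Mehler's formula gives its heat kernel at $(0,0)$ as $(c/(2\pi\sinh ct))^{d/2}$. By the Feynman–Kac formula, killing on the unit sphere removes a fraction $p_d(t)$ of this value. Here $p_d(t)$ is the probability that the $d$-dimensional Ornstein–Uhlenbeck bridge of length $t$ reaches the sphere. The coordinates of this bridge are independent centred Gaussian processes with covariance

$$\frac{\sinh(cr)\sinh(c(t-r'))}{c\sinh ct},\qquad 0\le r\le r'\le t.$$

Thus

$$I_{d,n}=\int_0^\infty e^{-c(n+1/2)t}\Big(\frac c{2\pi\sinh ct}\Big)^{d/2}p_d(t)\,dt$$

is the value at the origin of the difference between the free and the killed Green functions of $\mathcal H+c(n+\frac12)$, both with pole at the origin. This difference is the regular radial solution of the homogeneous equation that equals the free Green function on the sphere.

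The function $A(x)=e^{cx^2/2}J_n(ax)$ solves the homogeneous equation for $d=1$. Put

$$\kappa_n=\frac{A'(0)}{A(0)}=2\sqrt c\;\frac{\Gamma(n/2+1)}{\Gamma((n+1)/2)},$$

where $\Gamma$ is Euler's function. With $r=|x|$, the free Green function is $A(-r)/A'(0)$ for $d=1$ and $A(-r)/(2\pi rA(0))$ for $d=3$. The regular solutions are multiples of $A(r)+A(-r)$ and of $(A(r)-A(-r))/r$, respectively. Hence

$$\frac{2q_n}{1+q_n}=\kappa_nI_{1,n},\qquad\frac{2q_n}{1-q_n}=\frac{2\pi}{\kappa_n}I_{3,n}.$$

The binomial series gives

$$\sum_{n\text{ even}}\frac{e^{-c(n+1/2)t}}{\kappa_n}=\frac{\sqrt{\pi/c}}{2\,(2\sinh ct)^{1/2}},\qquad\sum_{n\text{ odd}}\kappa_ne^{-c(n+1/2)t}=\frac{\sqrt{\pi c}}{(2\sinh ct)^{3/2}}.$$

Summing the even and the odd terms of (8) separately, we obtain

$$\mathcal E(c)=\frac12\int_0^\infty\Big(\frac c{\sinh ct}\Big)^2\{p_3(t)-p_1(t)\}\,dt.\tag{19}$$

Finally, put $\rho=\gamma\coth\gamma t\in(\gamma,\infty)$. Comparing covariances shows that the Ornstein–Uhlenbeck bridge at time $t/2+r$ can be written as

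$$\rho^{-1/2}\cosh(cr)\,\beta_d(\tau),\qquad 2\tau-1=(\rho/\gamma)\tanh cr.$$

It reaches the unit sphere exactly when $|\beta_d(\tau)|^2\ge\rho-\gamma^2(2\tau-1)^2/\rho$ for some $\tau$, that is, when $Y_d\ge\rho$. Also $\Lambda(\rho)=c\coth ct$, whose derivative in $t$ is $-(c/\sinh ct)^2$. So

$$\int_0^\infty\Big(\frac c{\sinh ct}\Big)^2p_d(t)\,dt=\int_\gamma^\infty\mathbb P(Y_d\ge\rho)\Lambda'(\rho)\,d\rho=\mathbb E\Lambda(Y_d)-c,$$

and (19) becomes (9).

## C Convergence on one block

Put $\xi_t=x_t-1$ and $\psi(u)=e^{-u}-1+u$. Then

$$\ell_t(u)=\xi_tu-x_t\psi(u)=x_t-1-\log x_t-\psi(u-\log x_t).$$

Since $\psi(u)\ge|u|-1$,

$$\ell_t(u)+|u|\le\zeta_t:=x_t+2|\log x_t|,\qquad\mathbb E\zeta_t^2<\infty.\tag{20}$$

Fix a sign $s=\pm1$, and write $f=f_s$, $N=\lambda^2/f$ and $\phi=s(1-c/N)$. We parametrize the intercept by $b$ as follows.

- For $s=1$, set $\omega=\lambda b/N^2$ and $(b_1,b_2)=(0,b)$.
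- For $s=-1$, set $\omega=(1-\phi)\lambda b/N$ and $(b_1,b_2)=(b,0)$.

Substitute $u_t=(\lambda/N)(b_1+s^tv_t)$. On a block of $n=2\lfloor LN/2\rfloor$ observations, the objective in (5), divided by $f$, becomes

$$K(\mathbf v)=\frac1\lambda\sum_{t=1}^n\xi_t(b_1+s^tv_t)-\frac1f\sum_{t=1}^nx_t\psi(u_t)-\sum_{t=2}^n\Big|v_t-v_{t-1}+\frac{cv_{t-1}-b_2}N\Big|.\tag{21}$$

Let $K^*(c,b)=\sup_{\mathbf v}K(\mathbf v)$. Let $K^\circ(c)$ be the supremum with $b=0$ and the extra penalty $2|v_1|+2|v_n|$. In this appendix $L$ is fixed, constants may depend on it, and $(c,b)$ ranges over a compact set $\Theta$.

**A deterministic bound.** Put $C_0=8\max(1,\sup_\Theta|c|)$. For each integer $k$ with $4\lambda\le k\le N/C_0$, fix a partition of the block into windows $I$ of between $k$ and $2k$ observations. Call $k$ *good* if, within each window, all sums of consecutive $\xi_t$ and all sums of consecutive $s^t\xi_t$ are at most $\lambda/4$ in absolute value.

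Write $\mathrm{TV}=\sum|v_t-v_{t-1}|$ and $v_I=\min_{t\in I}|v_t|$. We claim that if $k$ is good, then

$$K(\mathbf v)\le C(N/k)^2-\tfrac12\mathrm{TV}-\sum_Iv_I.\tag{22}$$

We bound the three terms of (21) in turn. There are at most $LN/k$ windows. Summing by parts in each window, from a point where $|v_t|$ is smallest, shows that the first term is at most $CN/k+\frac14(\mathrm{TV}+\sum v_I)$.

Next, $\sum|v_t|\le2k(\mathrm{TV}+\sum v_I)$ and $2k|c|/N\le\frac14$. So the penalty is at least $\mathrm{TV}-\frac14(\mathrm{TV}+\sum v_I)-C$.

Finally, $\sum_Ix_t\ge k/2$, and $\psi(u)\ge\psi(|u|)\ge\delta|u|-\delta^2$ for $0\le\delta\le1$. On $I$ we have $|u_t|\ge(f/\lambda)(v_I-|b_1|)_+$. Taking $\delta=4\lambda/k$ gives

$$\frac1f\sum_Ix_t\psi(u_t)\ge\frac k{2f}\min_I\psi(u_t)\ge2v_I-2|b_1|-8N/k.$$

Adding these bounds proves (22).

**Convergence in distribution.** A stationary, geometrically mixing sequence with more than two moments satisfies the invariance principle (Doukhan, Massart and Rio 1994). Applying this to linear combinations of the pairs $(\xi_{2j-1},\xi_{2j})$ gives

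$$\Big(\frac1\lambda\sum_{j\le Nt}s^j\xi_j,\ \frac1\lambda\sum_{j\le Nt}\xi_j\Big)_{t\ge0}\Rightarrow(W,W').\tag{23}$$

The limit is a centred planar Brownian motion, possibly degenerate, and $W$ is standard. By Skorokhod's representation, we may assume almost sure uniform convergence on compact intervals.

Then $k=\lfloor\delta N\rfloor$ is good for some small random $\delta>0$ and all large $T$. Since $K(\mathbf 0)$ is bounded, (22) allows us to restrict the suprema to a set on which $\mathrm{TV}+\max|v_t|$ is bounded. Let $\bar v$ be the linear interpolant with $\bar v(t/N)=v_t$, extended by constants to $[0,L]$.

Uniformly on that set and on $\Theta$, we have $u_t=O(1/\lambda)$ and $\psi(u_t)=\frac12u_t^2(1+o(1))$. The partial sums of $\xi_t/N$ tend to zero uniformly. When $s=-1$, so do those of $s^tx_t/N$. Summation by parts therefore gives

$$K(\mathbf v)=\int\bar v\,dW-\frac12\int\bar v^2-\|d\bar v+(c\bar v-b_2)dt\|+b_1W'(L)-\frac{b_1^2L}2+o(1).$$

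Conversely, fix a right-continuous $v$ of bounded variation and put $v_t=v(t/N)$, with $v(L)=v(L-)$. The discrete penalty is at most $\|dv+(cv-b_2)dt\|+|c|\,\|dv\|/N$. The interpolants have bounded variation and converge to $v$ almost everywhere and at the endpoints. Hence the other terms converge; for the integral against $W$, approximate $W$ uniformly by smooth functions.

It follows that, uniformly on $\Theta$,

$$K^*(c,b)\to\Gamma_L^s(c,b):=\Gamma_L(c,b_2)+b_1W'(L)-b_1^2L/2,\qquad K^\circ(c)\to\Gamma_L^\circ(c).$$

The same argument applies jointly to any fixed number of consecutive blocks, and their limits are independent.

**Uniform integrability.** We have $0\le K^\circ(c)\le K^*(c,0)$. Also

$$K^*\ge K(\mathbf 0)\ge-C\Big(\Big|\frac1\lambda\sum\xi_t\Big|+\frac1N\sum x_t\Big),$$

and the right side is bounded in $L^2$. It remains to bound $\sup_\Theta K^*$ from above.

Since $p>6$, we can choose $\eta\in(0,1)$ with $(1-\eta)(p/2-1)>2$. Put $M=\lambda^{1-\eta}$ and $\tilde x_t=\min(x_t,M)$. Then $\mathbb E(x_t-\tilde x_t)\le CM^{1-p/2}=o(\lambda^{-2})$. Because $1-e^{-u}\le1$, replacing $x_t$ by $\tilde x_t$ lowers $K$ by at most $f^{-1}\sum(x_t-\tilde x_t)$, which tends to zero in $L^1$. So we may work with the truncated data, to which (22) also applies.

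We use the Fuk–Nagaev inequality of Rio (2017, Theorem 6.2) in the following form. Let $X_1,\ldots,X_m$ be centred and bounded by $M$, with mixing coefficients $\alpha$, and put $\Sigma=\sum_{i,j}|\operatorname{Cov}(X_i,X_j)|$. For $r\ge1$ and $z\ge rM$,

$$\mathbb P\Big(\max_{j\le m}\Big|\sum_{i\le j}X_i\Big|\ge4z\Big)\le4\Big(1+\frac{z^2}{r\Sigma}\Big)^{-r/2}+\frac{CmM}z\,\alpha\Big(\Big\lfloor\frac z{rM}\Big\rfloor\Big).$$

Apply this in each window to the centred $\tilde x_t$, with and without the signs $s^t$, taking $z=\lambda/40$ and $r=12$. The covariance inequality for mixing sequences gives $\Sigma\le Ck$. The centring changes each sum by $o(1)$, and the last term is smaller than any power of $1/\lambda$. A union bound over the windows yields

$$\mathbb P(k\text{ is not good})\le C(k/N)^5.$$

Try the values $k_j=\lfloor2^{-j}N/C_0\rfloor$, $j=0,1,\ldots$, as long as $k_j\ge4\lambda$. If $j^*$ is the first good index, then (22) bounds the supremum by $C4^{j^*}$. Since $\mathbb P(j^*>j)\le C32^{-j}$ for each index tried, this bound is bounded in $L^2$.

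The event that no index is good has probability $O(\lambda^{-5})$. By (20) and the Cauchy–Schwarz inequality, it contributes $O(\lambda^2\lambda^{-5/2})=o(1)$ to the expectation. Hence $\sup_\Theta|K^*|$ is uniformly integrable.

## D Convergence of the profile criterion

**Averaging over blocks.** Keep the parametrization of Appendix C, and put

$$G_T(c,b)=\frac{\lambda^2}{f^2T}\,\Delta_T(\phi,\omega).$$

Cut the sample into $\lfloor T/n\rfloor$ blocks and a remainder. The average of the block values $K^*$ converges to $\mathbb E\Gamma_L^s$ in $L^1$, uniformly on $\Theta$. To see this, collect the blocks into groups of $J$. By stationarity and Appendix C, the upper limit of the expected uniform error is at most the corresponding error for an average of $J$ independent copies of $\Gamma_L^s$. This tends to zero as $J\to\infty$, by the law of large numbers in $C(\Theta)$. The same argument applies to $K^\circ$.

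For an upper bound on $G_T$, drop the penalty terms between blocks. By (20) the remainder contributes $O_P(\lambda^2)$ to $\Delta_T$, which is $o_P(T/\lambda^2)$ by (A4). For a lower bound, concatenate the maximizers for $K^\circ$ and put $v_t=0$ on the remainder. The extra endpoint penalties pay for the links between blocks. Thus, for every $L$ and uniformly on compact sets,

$$G_T(c,b)\le\frac{\mathbb E\Gamma_L^s(c,b)}L+o_P(1),\qquad G_T(c,0)\ge\frac{\mathbb E\Gamma_L^\circ(c)}L-o_P(1).\tag{24}$$

**The intercept.** The function $b\mapsto\mathbb E\Gamma_L^s(c,b)$ is concave. It is even, by the symmetry $W\mapsto-W$. So it is at most $\mathbb E\Gamma_L(c,0)$.

For $L=1$ it tends to $-\infty$ as $|b|\to\infty$, uniformly for bounded $c$. This is clear when $s=-1$. For $s=1$, test the measure in (6) against a fixed smooth bump function to get

$$\|dv+(cv-b)dt\|\ge|b|/C-C\|v\|_2.$$

Apply this to half of the penalty, and absorb $C\|v\|_2$ in half of the quadratic term. This gives $\Gamma_1(c,b)\le\frac12\tilde\Gamma_1(c,b)+C-|b|/C$, where $\tilde\Gamma$ is defined with $2W$ in place of $W$. By concavity, symmetry and Brownian scaling,

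$$\mathbb E\tilde\Gamma_1(c,b)\le\mathbb E\tilde\Gamma_1(c,0)=4\,\mathbb E\Gamma_4(c/4,0)\le C.$$

Given $c_0>0$, we can therefore choose $b_0$ such that $G_T(c,\pm b_0)\le-1+o_P(1)$ uniformly for $|c|\le c_0$. Since $G_T$ is concave in $b$ and $G_T(c,0)\ge0$, the values $|b|>b_0$ can be ignored with probability tending to one. Letting $L\to\infty$ in (24) and using (14),

$$\sup_{|c|\le c_0}\Big|\sup_bG_T(c,b)-\tfrac12\mathcal E(c)\Big|\xrightarrow{P}0.\tag{25}$$

This is (12) in the windows around $\pm1$.

**Stable values of $\phi$.** Let $\phi=s\rho$ with $0\le\rho\le\rho_1:=1-c_0/N$. Write $\omega=\mu(1-\phi)$ and $z_t=s^t(u_t-\mu)$. The penalty in (5) is then $\lambda\sum|e_t|$, where $e_t=z_t-\rho z_{t-1}$.

Let $k=\lceil\lambda\rceil$, and let $t_0$ minimize $|z_t|$ over $t\le k$. Summing the inequalities $|z_t|\le\rho|z_{t-1}|+|e_t|$ gives $(1-\rho)\sum_{t_0\le t<T}|z_t|\le|z_{t_0}|+\sum|e_t|$. Since $\rho_1-\rho\le1-\rho$,

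$$\sum_{t>t_0}|z_t-\rho_1z_{t-1}|\le2\sum|e_t|+|z_{t_0}|.$$

Moreover $\lambda|z_{t_0}|\le\sum_{t\le k}|u_t|+k|\mu|$. Using (20) for the first $k$ observations, we obtain

$$\Delta_T(\phi,\mu(1-\phi))\le\Delta'\big(s\rho_1,\mu(1-s\rho_1)\big)+\sum_{t\le k}\zeta_t+k|\mu|.\tag{26}$$

Here $\Delta'$ is (5) computed from $y_{k+1},\ldots,y_T$ with penalty $\lambda/2$. The right side does not depend on $\rho$.

The preceding steps apply to $\Delta'$. Its parameter $c$ equals $c_0/4$, and its parameter $b$ is a fixed positive multiple of $\lambda\mu$. On the range $|b|\le b_0$, the last two terms of (26) are $O_P(\lambda)=o_P(T/\lambda^2)$. At the ends of this range, the right side is negative with probability tending to one. The left side is concave in $\mu$ and nonnegative at $\mu=0$, so larger values of $|\mu|$ can again be ignored. By (25),

$$\sup_{0\le\rho\le\rho_1}\frac{\lambda^2}T\Delta_T(s\rho)\le2f^2\,\mathcal E(c_0/4)+o_P(1).\tag{27}$$

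**Explosive values of $\phi$.** If $|\phi|\ge1+c_0/N$, then

$$|u_t-\phi u_{t-1}-\omega|\ge|u_{t-1}-u_t/\phi+\omega/\phi|.$$

So $\Delta_T(\phi)$ is at most the profile criterion of the time-reversed series at $1/\phi$. That series satisfies (A1)–(A3) with the same $f_\pm$, and $1/|\phi|\le1-c_0/(2N)$ for large $T$. Thus the bound (27), with $c_0/2$ in place of $c_0$, covers these values too.

Finally, $\Delta_T\ge0$ and $\mathcal E(c)\to0$ as $|c|\to\infty$. So outside the windows $|c|\le c_0$, both terms in (12) are uniformly small when $c_0$ is large. Together with (25), this proves Theorem 2.
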